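# Compositional Generalization of Self-Attention Q-Functions from Value Accuracy Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent trained with a few objects is often deployed with many. Haramati, Daniel and Tamar (2024) bounded the error of a self-attention Q-function in this situation. Their bound covers fewer than twice as many objects as in training, and it assumes that the learned attention weights are close to the optimal ones. We remove both restrictions. If the Q-values are $\varepsilon$-accurate for up to 22 objects, then for every $N$ the error with $N$ objects is at most $CNH^{2/3}\varepsilon^{1/3}$, where $H=1/(1-\gamma)$ and $C$ is an absolute constant. The attention kernels are arbitrary positive functions. The cube root is optimal: for a fixed training size, accuracy is guaranteed up to $\Theta((H/\varepsilon)^{1/3})$ objects and no further. When the attention weights are also accurate, we improve the attention term of the earlier bound by a factor of the order of the training size, which is again optimal. Finally, exact agreement on up to five objects implies agreement on any number, and four objects are not enough.

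## 1 Introduction

Entity-centric Reinforcement Learning (RL) represents a scene as a collection of objects and processes it with attention. The resulting Q-function accepts any number of objects. *Compositional generalization* asks whether it stays accurate when that number exceeds those seen in training.

Haramati et al. (2024) studied this question for Q-functions that average the outputs of one self-attention layer. Their main theorem assumes that, for up to $M$ objects, the Q-values have error below $\varepsilon$ and every normalized attention weight has error below $\delta$. For $M<N<2M$ objects it gives the error bound

$$3\varepsilon+(3N+2)H\delta,\qquad H=\frac1{1-\gamma}.\tag{1}$$

Q-learning fits values and never observes the optimal attention weights, so one would like to dispense with $\delta$. However, accurate values do not imply accurate weights. Uniform attention gives the same Q-function as the limit in which each object attends only to itself. Moreover, the errors of different attention rows can cancel to third order in their average.

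Our main contribution is a bound that depends on the value error alone, holds for all $N$, and is linear in $N$. It has no dependence on the state space, on the size of the attention logits, or on any separation between objects. We show that its slope has the optimal order in $\varepsilon$ and $H$. We also determine the optimal order of the attention term in (1), and the exact number of objects needed when there is no training error.

## 2 Related Work

**Entity-centric RL:** The closest work is Haramati et al. (2024), whose function class we adopt. Their appendix states a variant of (1) in which $\delta$ is replaced by $4\varepsilon/\lambda$, assuming that the values of distinct objects differ by at least $\lambda$. That variant is also limited to $N<2M$. Its argument uses the accuracy of an individual attention row, while the hypothesis controls only the average of the rows. Handling this average is the main work of our proof. Haramati et al. (2026) evaluate generalization to more objects empirically for hierarchical agents.

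**Length and Size Generalization:** Ahuja and Mansouri (2024) and Huang et al. (2025) prove length generalization for structured Transformer classes. Izzo et al. (2025) bound the required training length in terms of the accuracy, vocabulary size, weight norms and margins. Henry et al. (2026) give bounds for fixed-precision Transformers. Levin et al. (2025) and Levin and Chandrasekaran (2026) obtain size generalization from continuity and sampling arguments. These works cover richer architectures than ours. Our setting has an absolute training size, real-valued outputs, and no continuity or norm assumption. Our lower bounds use the dilution of attention by many objects, which was studied by Veličković et al. (2024).

**Identifiability:** An attention row is a multinomial logit model. Chierichetti et al. (2018) learn uniform mixtures of two such models from slates of size two and three. Here the number of rows grows with $N$, and only one scalar is observed per input. Kim and Kim (2026) recover multi-head attention from queries, and show that parameter recovery has no model-independent linear stability constant. Our bound concerns predictions and is uniform over the class.

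## 3 Background

**Multi-object MDPs:** Let $\tilde{\mathcal S}$ be the state space of one object. An $N$-object Markov Decision Process (MDP) has state space $\tilde{\mathcal S}^N$, action space $\mathcal A$, rewards in $[0,1]$ and discount factor $\gamma<1$. Its optimal Q-function takes values in $[0,H]$. As in the main theorem of Haramati et al. (2024), the state space is the full product, so objects may share a state.

**Self-attention Q-functions:** Given a kernel $\alpha>0$ and a real value function $v$, define for every $N$

$$Q(s_1,\dots,s_N,a)=\frac1N\sum_{i=1}^N\frac{\sum_{j=1}^N\alpha(s_i,s_j,a)\,v(s_j,a)}{\sum_{j=1}^N\alpha(s_i,s_j,a)}.\tag{2}$$

The *attention weights* are the numbers $\alpha(s_i,s_j,a)/\sum_l\alpha(s_i,s_l,a)$.

## 4 Compositional Generalization

This section states the results. All proofs are in Appendix A.

**Assumption 1.** The optimal Q-function $Q^*$ has the form (2) for some $(\alpha^*,v^*)$, and its approximation $\hat Q$ has the form (2) for some $(\hat\alpha,\hat v)$.

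Write $E_N=\sup_{s\in\tilde{\mathcal S}^N,\,a\in\mathcal A}|\hat Q(s,a)-Q^*(s,a)|$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, and suppose that $E_n\le\varepsilon\le H$ for all $n\le M$.*

*(a) If $M\ge22$, then for every $N$,*

$$E_N\le C\,N\,H^{2/3}\varepsilon^{1/3}.$$

*(b) If $M\ge3$ and the attention weights of $\hat Q$ and $Q^*$ differ by at most $\delta$ on all inputs with at most $M$ objects, then for every $N\ge M$,*

$$E_N\le\varepsilon+10\,\frac NM\,H\delta .$$

Part (a) is the main result. Part (b) implies (1) throughout its range when $M\ge3$. For $M=2$, the bound (1) fails (Appendix A.1). Either part yields a guarantee for control, since a policy that is greedy for $\hat Q$ loses at most $2HE_N$ in value (Singh and Yee, 1994).

The next result shows that both slopes have the right order.

**Theorem 3.** *Let $M\ge1$ and $N\ge4$.*

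*(a) For every $\varepsilon>0$ there are $Q^*,\hat Q$ satisfying Assumption 1, with $E_n\le\varepsilon$ for $n\le M$ and*

$$E_N\ge\tfrac1{2592}\min\{H,\ \varepsilon(N/M)^3\}.$$

*(b) For every $\delta>0$ there are $Q^*,\hat Q$ satisfying Assumption 1, with attention error at most $\delta$ and value error at most $H\delta$ for up to $M$ objects, and*

$$E_N\ge\tfrac1{24}H\min\{1,\ \delta N/M\}.$$

Fix $M\ge22$ and a tolerance $cH$ with $0<c<1/2592$. Theorems 2(a) and 3(a) show that, as $\varepsilon/H\to0$, the largest number of objects for which this tolerance is guaranteed is

$$\Theta\big((H/\varepsilon)^{1/3}\big).$$

In particular, no bound that is linear in $N$ can have a slope of smaller order in $\varepsilon$. The formal definition in Appendix F of Haramati et al. (2024) asks for a bound that is linear in both $N$ and $\varepsilon$. Theorem 3(a) shows that the class (2) admits no such bound, whatever the training size.

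Without training error, the required number of objects can be determined exactly.

**Theorem 4.** *Under Assumption 1, if $E_n=0$ for all $n\le5$, then $E_N=0$ for all $N$. The statement is false with $4$ in place of $5$.*

**Proof outline for Theorem 2(a):** On a bounded set of objects, the error is a rational function of their multiplicities, and interpolation shows that it is small. On three objects, a positivity argument limits the cancellation between rows and gives the exponent $1/3$. The only exceptions are *blocks*, which are groups of objects that attend uniformly to one another. The rows of a block may be inaccurate, but their average is the mean value of the group. Finally, a counting argument shows that the local errors add up linearly in $N$.

## 5 Conclusion and Future Work

Value accuracy on a bounded number of objects is enough for compositional generalization of the class (2). The number of objects that it supports is of order $(H/\varepsilon)^{1/3}$.

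**Limitations:** The constant $C$ comes from a compactness argument and is not computed. The number 22 is not optimized. Theorems 2(a) and 3(a) determine the optimal slope and the range of generalization for fixed $M$, but they do not determine the worst error at each $N$ within that range. Like (1), our results concern one attention layer and uniform training error.

**Future work:** It remains open whether Theorem 2(a) holds with $N/M$ in place of $N$, and whether it holds for $M=5$.

## References

- K. Ahuja and A. Mansouri. On provable length and compositional generalization. arXiv:2402.04875, 2024.
- F. Chierichetti, R. Kumar and A. Tomkins. Learning a mixture of two multinomial logits. ICML, 2018.
- D. Haramati, T. Daniel and A. Tamar. Entity-centric reinforcement learning for object manipulation from pixels. ICLR, 2024. arXiv:2404.01220.
- D. Haramati, C. Qi, T. Daniel, A. Zhang, A. Tamar and G. Konidaris. Hierarchical entity-centric reinforcement learning with factored subgoal diffusion. arXiv:2602.02722, 2026.
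- M. Henry, M. Rizvi-Martel and M. Hahn. Quantitative generalization bounds for multi-layer transformers: A few long strings can beat many short ones. arXiv:2610.35715, 2026.
- X. Huang et al. A formal framework for understanding length generalization in transformers. ICLR, 2025.
- Z. Izzo, E. Nichani and J. D. Lee. Quantitative bounds for length generalization in transformers. arXiv:2510.27015, 2025.
- S. Kim and I. Kim. Provably learning multi-head attention with queries. arXiv:2608.03294, 2026.
- E. Levin and V. Chandrasekaran. Any-dimensional learning by sampling. arXiv:2607.07680, 2026.
- E. Levin, Y. Ma, M. Díaz and S. Villar. On transferring transferability: Towards a theory for size generalization. arXiv:2505.23599, 2025.
- S. Singh and R. Yee. An upper bound on the loss from approximate optimal-value functions. Machine Learning, 16:227–233, 1994.
- P. Veličković, C. Perivolaropoulos, F. Barbero and R. Pascanu. Softmax is not enough (for sharp size generalisation). arXiv:2410.01104, 2024.

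## A Compositional Generalization Theory

Section A.1 gives the examples behind the lower bounds. Section A.2 proves Theorem 2(a), Section A.3 proves Theorem 2(b), and Section A.4 completes the proof of Theorem 4.

### A.1 Non-Generalizing Examples

Every function (2) with values in $[0,H]$ is an optimal Q-function: take one action, a state that never changes, and the reward $(1-\gamma)Q$.

#### A.1.1 Cancellation Between Rows

Take three states $x,y,z$ with values $0,0,H$ in both models. Give $z$ the same kernel row in both. For $p>0$ and $q>d>0$, set

$$\hat\alpha_x=(p,q+d,1),\quad\alpha^*_x=(p,q-d,1),\qquad\hat\alpha_y=(q-d,p,1),\quad\alpha^*_y=(q+d,p,1).$$

On an input with $i,j,k$ copies of $x,y,z$, put

$$R_x=(pi+qj+k)^2-d^2j^2,\qquad R_y=(qi+pj+k)^2-d^2i^2.$$

The row errors at $x$ and $y$ are $-2Hdjk/R_x$ and $2Hdik/R_y$. Therefore

$$\hat Q-Q^*=\frac{2Hd\,ijk\,(i-j)\big[(p^2-q^2+d^2)(i+j)+2(p-q)k\big]}{(i+j+k)R_xR_y}.\tag{3}$$

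*Proof of Theorem 3(a).* Take $p=q=2r$ and $d=r$, where $r=\min\{1/N,(\varepsilon/H)^{1/3}/M\}$. The error vanishes if $k=0$. Otherwise $R_x,R_y\ge k^2$, so the error on at most $M$ objects is at most $H(rM)^3/2\le\varepsilon$.

Now take $k=1$, $j=\lfloor(N-1)/3\rfloor$ and $i=N-1-j$. Then $j\ge N/6$, $i\ge N/2$, $i-j\ge N/4$, $i+j\ge3N/4$ and $R_x,R_y\le9$. So (3) is at least $H(rN)^3/2592$. ∎

*Four objects are not enough.* Take $p=d=1$ and $q=4/3$. The numerator of (3) is a nonzero multiple of $ijk(i-j)(i+j-3k)$. It vanishes whenever $i+j+k\le4$, but not at $(3,1,1)$.

#### A.1.2 Dilution of Attention

*Proof of Theorem 3(b).* Take two states $x,z$ with values $0,H$. Let $\hat\alpha_x=(r,1)$ and $\alpha_x^*=(2r,1)$, where $r=\min\{1/N,\delta/M\}$, and let the rows of $z$ agree.

The models agree on inputs without $z$. With $i$ copies of $x$ and $k\ge1$ copies of $z$, the attention distributions of $x$ have total variation distance

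$$\frac{ikr}{(k+ir)(k+2ir)}\le ir.$$

This gives both training bounds. At $(i,k)=(N-1,1)$, the value error is at least $H\frac{N-1}{N}\cdot\frac{(N-1)r}6\ge HNr/24$. ∎

#### A.1.3 Training on Two Objects

Take states $1,2,3$ with values $0,H/2,H$. Let both kernels equal $\tau$ on the diagonal and $1$ elsewhere, except that $\hat\alpha(1,2)=2$. On at most two objects, the attention error is below $\tau$ and the value error is below $H\tau$. On $(1,2,3)$ the value error tends to $H/36$ as $\tau\to0$. So neither (1) nor its variant for separated values holds at $M=2$.

### A.2 Main Theorem Proof

#### A.2.1 Notation

**Reduction.** Scale the values so that $H=1$. The case of one object gives $v^*\in[0,1]$ and $|\hat v-v^*|\le\varepsilon$. Replace $\hat v$ by $v^*$. This changes $\hat Q$ by at most $\varepsilon$ on every input.

Fix an action and a state $(s_1,\dots,s_N)$. For $x,y\in[N]$, put

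$$v_x=v^*(s_x),\qquad g_{xy}=|v_x-v_y|,\qquad\alpha_{xy}=\frac{\hat\alpha(s_x,s_y)}{\hat\alpha(s_x,s_x)},\qquad\beta_{xy}=\frac{\alpha^*(s_x,s_y)}{\alpha^*(s_x,s_x)}.$$

We identify a vector with its linear form, so that $\alpha_x(\nu)=\sum_y\alpha_{xy}\nu_y$. Juxtaposed vectors are multiplied entrywise. For a nonzero vector $\nu\ge0$ of multiplicities, define

$$A_x=\frac{\alpha_x(v\nu)}{\alpha_x(\nu)},\qquad B_x=\frac{\beta_x(v\nu)}{\beta_x(\nu)},\qquad f_x=A_x-B_x,\qquad D=\sum_x\nu_xf_x.$$

Expanding over unordered pairs gives

$$f_x=\frac{\sum_{\{y,z\}}\omega_x(y,z)\nu_y\nu_z}{\alpha_x(\nu)\beta_x(\nu)},\qquad\omega_x(y,z)=(\alpha_{xy}\beta_{xz}-\alpha_{xz}\beta_{xy})(v_y-v_z).\tag{4}$$

The hypothesis gives $|D(\nu)|\le44\varepsilon$ for integer $\nu$ with $\sum_x\nu_x\le22$. We may assume $\varepsilon>0$, and we put $\eta=\varepsilon^{1/3}$. It suffices to bound $|D(\mathbf 1)|/(N^2\eta)$ by an absolute constant.

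**Limits.** Suppose instead that this ratio tends to infinity along a sequence of instances. Since $|D(\mathbf 1)|\le N$, we have $\eta\to0$.

To avoid repeated passage to subsequences, fix a non-principal ultrafilter on the indices of the sequence. Limits are taken along it, and a statement holds if it holds on a set of indices in the ultrafilter. Every nonnegative sequence then has a limit in $[0,\infty]$, which we mark with a bar.

We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. For nonnegative sequences, the negation of $a\lesssim b$ is $a\gg b$, meaning $b/a\to0$.

An *object* now means a choice of one element of $[N]$ in each instance. An estimate that holds for all choices of objects holds uniformly, since we may choose the worst objects in each instance. We use two terms throughout.

- An object $x$ is *split by $w$* if $\bar\alpha_{xw}\ne\bar\beta_{xw}$. It is *split on $T$* if this holds for some $w\in T$, and *split* if it holds for some object $w$.
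- An object $t$ is *heavy for $x$* if $\bar\alpha_{xt}=\bar\beta_{xt}=\infty$.

Every definition and statement below also applies with $\alpha$ and $\beta$ exchanged.

**Local estimates.** For a finite set $T$ of objects, "on $T$" means that $\nu$ is supported on $T$. Let $\alpha_x^T$ and $\beta_x^T$ be the rows restricted to $T$ and normalized to have sum one. Put $\omega_x^T=\omega_x/(\alpha_x(1_T)\beta_x(1_T))$.

We write $F\approx G$ on $T$ if $F-G=O(\varepsilon)$ uniformly on each compact subset of $(0,\infty)^T$.

We apply this notation to rational functions of bounded degree whose denominators are products of normalized nonnegative linear forms. Such forms are bounded above and below on these compact sets. By equivalence of norms on polynomials, $F\approx0$ holds exactly when the coefficients of its numerator are $O(\varepsilon)$. In that case, each derivative of $F$ is $O(\varepsilon)$ at any point where no limiting denominator vanishes. The same holds with $\eta$ in place of $\varepsilon$.

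In particular, suppose that $\sum_jm_j/(\ell_j\ell'_j)\approx0$ for scalars $m_j$ and normalized forms $\ell_j,\ell_j'$. Expanding at $\nu=1_T+s\xi$ to orders zero and two in $s$ gives, for bounded $\xi$,

$$\sum_jm_j=O(\varepsilon),\qquad\sum_jm_j\big[\ell_j(\xi)^2+\ell_j(\xi)\ell'_j(\xi)+\ell'_j(\xi)^2\big]=O(\varepsilon).\tag{5}$$

Each bracket is comparable to $\ell_j(\xi)^2+\ell'_j(\xi)^2$.

#### A.2.2 Lemmas

The first lemma passes from integer to real multiplicities and separates rows with different limits. Write $D=\sum_x(F^\alpha_x-F^\beta_x)$, where $F^\alpha_x=\nu_x(A_x-v_x)$ and $F^\beta_x=\nu_x(B_x-v_x)$.

**Lemma 5.** *Let $|T|\le7$.*

*(i) $D\approx0$ on $T$.*

*(ii) Let $\pi$ be the limit of a normalized row on $T$. Let $D_\pi$ be the sum of those terms $F_x^\alpha$ and $-F_x^\beta$ whose normalized rows tend to $\pi$. There is a linear form $L$ such that $D_\pi\approx L$ on every subset of $T$ that meets the support of $\pi$.*

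*Proof.* (i) Over the product of the $2|T|$ normalized rows, the numerator of $D$ is homogeneous of degree $2|T|+1$. It is $O(\varepsilon)$ at all positive integer points with coordinate sum $3|T|+1\le22$. These points form a simplex grid of order $2|T|+1$, so they determine a form of that degree. Hence its coefficients are $O(\varepsilon)$.

(ii) Write $D_\pi=U_1/V_1$ and $D-D_\pi=U_2/V_2$, where $V_i$ is the product of the relevant normalized rows and $U_i$ is homogeneous of degree $\deg V_i+1$. Consider the linear map $(U_1,U_2)\mapsto U_1V_2+U_2V_1$ on forms of these degrees.

The limits of $V_1$ and $V_2$ are coprime. So both this map and its limit have a kernel of dimension $|T|$, consisting of the pairs $(LV_1,-LV_2)$ with $L$ linear. The smallest nonzero singular value is therefore bounded below. By (i), $U_1-LV_1$ has coefficients $O(\varepsilon)$ for some $L$. Finally, $V_1$ is bounded below on the compact sets in question. ∎

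Next we classify pairs. Let $\operatorname{ch}(a,b)=|a-b|/((1+a)(1+b))$.

**Lemma 6.** *Every pair of distinct objects $x,y$ is of one of the following types.*

- *Regular: $g_{xy}\operatorname{ch}(\alpha_{xy},\beta_{xy})\lesssim\varepsilon$ and $g_{xy}\operatorname{ch}(\alpha_{yx},\beta_{yx})\lesssim\varepsilon$.*
- *$\alpha$-tied: $g_{xy}\gg\varepsilon$, both $\alpha_{xy}$ and $\alpha_{yx}$ are $1+O(\varepsilon/g_{xy})$, and both $\beta_{xy}$ and $\beta_{yx}$ are $O(\varepsilon/g_{xy})$.*
- *$\beta$-tied: the same with $\alpha$ and $\beta$ exchanged.*

*Proof.* If $g_{xy}\lesssim\varepsilon$, the pair is regular. So let $\tau=\varepsilon/g_{xy}\to0$.

Put $p=\alpha_{xy}/(1+\alpha_{xy})$ and $q=\alpha_{yx}/(1+\alpha_{yx})$, and define $p',q'$ from $\beta$ in the same way. With $(\nu_x,\nu_y)=(s,t)$, $\ell_p=(1-p)s+pt$ and $m_q=qs+(1-q)t$, we have

$$D=(v_y-v_x)\,st\left[\frac{(p-p')s}{\ell_p\ell_{p'}}-\frac{(q-q')t}{m_qm_{q'}}\right].\tag{6}$$

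Let $d=p-p'$. Evaluating at $(1,1)$ gives $q-q'=d+O(\tau)$. If $|d|\lesssim\tau$, the pair is regular.

Otherwise assume by symmetry that $d\gg\tau$. Then the cubic $s\,m_qm_{q'}-t\,\ell_p\ell_{p'}$ has coefficients $O(\tau/d)=o(1)$. Its coefficients at $s^3$, $t^3$ and $s^2t$ are

$$qq',\qquad-pp',\qquad p+p'+q+q'-1-2qq'-pp'.$$

Since $p'<p$ and $q'<q$, we get $p',q'\to0$, and then $p,q\to1/2$. So $d\asymp1$, and the three coefficients are $O(\tau)$. This gives $p',q'=O(\tau)$ and $p,q=1/2+O(\tau)$. ∎

We use the following consequences freely.

- A pair is regular if one of its limit weights is infinite, or if one of its objects is not split.
- If $g_{xy}\gg\varepsilon$ and $\bar\alpha_{xy}\ne\bar\beta_{xy}$, then the pair is tied. In particular, when $g_{xy}\gg\varepsilon$, these two limits are both finite or both infinite.
- A regular pair has $\omega_x^T(x,y)=O(\varepsilon)$ for every $T$ containing it.

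The next lemma is the source of the exponent $1/3$.

**Lemma 7.** *Let all pairs in $T=\{x,y,z\}$ be regular, and let $h$ be the largest value gap in $T$. Then $|\omega^T_x(y,z)|^3\lesssim\varepsilon h^2$.*

*Proof.* Label the objects $1,2,3$. Let $\omega_i$ denote $\omega_i^T$ evaluated at the other two objects, so that $|\omega_i|\le h$. By (4), regularity and Lemma 5,

$$\sum_{i=1}^3\frac{\omega_i}{\alpha_i^T(\nu)\beta_i^T(\nu)}\approx0.$$

Relabel, and exchange the models if necessary, so that $\omega_1=\omega:=\max_i|\omega_i|$. If $\omega\lesssim\varepsilon$ we are done, so suppose $\omega\gg\varepsilon$. By the first part of (5), we may assume $\omega_2\le-\omega/3$ and $\omega_3\le O(\varepsilon)$.

Let $J_i=\alpha_i^T\times\beta_i^T$ be the cross product. We have $J_1\ne0$ because $\omega_1\ne0$. Apply the second part of (5) with $\xi=J_1/\|J_1\|$. The first term vanishes and the third is at most $O(\varepsilon)$. Hence

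$$|\alpha_2^T(\xi)|+|\beta_2^T(\xi)|\lesssim\kappa:=\sqrt{\varepsilon/\omega}.$$

So $\xi\times J_2=\beta_2^T(\xi)\alpha_2^T-\alpha_2^T(\xi)\beta_2^T=O(\kappa)$, and thus $J_2=cJ_1+O(\kappa)$ for a scalar $c$.

Multiply the first coordinate of this relation by $v_2-v_3$ and the second by $v_3-v_1$. Regularity gives

$$|c|\,\omega\lesssim\varepsilon+\kappa h,\qquad|\omega_2|\lesssim|c|\,\varepsilon+\kappa h.$$

Since $\varepsilon\ll\omega\asymp|\omega_2|$, it follows that $\omega\lesssim\kappa h$. This is the claim. ∎

We now describe the rows that can differ substantially between the two models.

**Lemma 8.** *Let $|T|\le7$. Suppose that $x\in T$ is split on $T$ and that $\bar\alpha_{xz}<\infty$ for all $z\in T$. Put $K=\{z\in T:\bar\alpha_{xz}>0\}$, and suppose that $g_{xy}\gg\varepsilon$ for some $y\in K$. Then every member of $K$ is split on $T$, and for all $y,y'\in K$ and $z\in T$,*

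$$\bar\alpha_{yz}=1_K(z),\qquad|\alpha_{yz}-1_K(z)|\,g_{zy'}\lesssim\eta.\tag{7}$$

We call such a set $K$ an *$\alpha$-block of $T$*.

*Proof.* Apply Lemma 5(ii) with $\pi=\lim\alpha_x^T$. For $y\in T$, put $\chi_y=1[\alpha_y^T\to\pi]-1[\beta_y^T\to\pi]$. Then $\chi_x=1$. Restricting to a single object $y\in K$ gives $L_y=O(\varepsilon)$.

*Step 1: the limit rows.* Restrict to a pair $y,y'\in K$ with $g_{yy'}\gg\varepsilon$. Divide by $v_{y'}-v_y$ and take the limit. The result is $\chi_y\pi_{y'}=\chi_{y'}\pi_y$.

Such pairs form a connected graph on $K$, because "$g\lesssim\varepsilon$" is an equivalence relation with at least two classes. Since $\chi$ takes values in $\{-1,0,1\}$, we get that $\chi=1$ on $K$ and that $\pi$ is uniform on $K$. This proves everything except the second part of (7).

*Step 2: $z\in K$.* We have $\sum_{y\in K}F_y^\alpha\approx0$ on subsets of $K$. For uniform rows, the same sum is identically zero. The proofs of Lemmas 6 and 7 use only $D\approx0$, so they apply to $\alpha$ and the uniform rows on $K$. No pair is tied in this comparison. Hence

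$$|\alpha_{yz}-1|g_{yz}\lesssim\varepsilon,\qquad|\alpha_{yy'}-1|g_{yy'}\lesssim\varepsilon,\qquad|\alpha_{yz}-\alpha_{yy'}|g_{zy'}\lesssim\eta.$$

One of $g_{yz},g_{yy'}$ is at least $g_{zy'}/2$, and (7) follows in either case.

*Step 3: $z\notin K$ and $y'=y$.* Put $a_y=\alpha_{yz}\to0$. Restrict to $\{y,z\}$, with $\nu_y=1$ and $\nu_z=s$.

If $\chi_z=0$, then $D_\pi$ contains neither row of $z$ or both. If it contains both, then $\bar\alpha_{zy}=\infty$, so the pair is regular and their contribution is $\approx0$. Thus $a_y(v_z-v_y)/(1+a_ys)\approx L_z$. Expanding at $s=0$ gives

$$a_y(v_z-v_y)=L_z+O(\varepsilon),\qquad a_y^2g_{yz}\lesssim\varepsilon.\tag{8}$$

If $\chi_z=\pm1$, then for some positive $c\to0$,

$$(v_z-v_y)\left[\frac{a_y}{1+a_ys}-\frac{\chi_z}{1+cs}\right]\approx L_z.$$

So $g_{yz}|a_y^2-\chi_zc|$ and $g_{yz}|a_y^3-\chi_zc^2|$ are $O(\varepsilon)$. This gives $g_{yz}a_y^3\lesssim g_{yz}c^2+\varepsilon\lesssim g_{yz}a_y^4+\varepsilon$, and hence $g_{yz}a_y^3\lesssim\varepsilon$.

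In both cases $a_yg_{yz}\lesssim\eta$.

*Step 4: $z\notin K$ and general $y'$.* By Step 3 we may assume $g_{zy'}\gg g_{zy}+\eta$. Rename $y,y',z$ as $1,2,3$, and restrict to $T'=\{1,2,3\}$. Put $\lambda=g_{12}$, so that $g_{23}/\lambda\to1$ and $g_{13}/\lambda\to0$.

The function $D_\pi/(v_2-v_1)$ tends to $\chi_3\nu_2\nu_3/(\nu_1+\nu_2)$. This limit must be linear, so $\chi_3=0$. Thus (8) holds for both $y=1$ and $y=2$.

By Step 2, replacing $\alpha_{12}$ and $\alpha_{21}$ by $1$ changes $D_\pi$ by $O(\varepsilon)$. With $\ell_i=\nu_1+\nu_2+a_i\nu_3$, we obtain

$$F_1^\alpha+F_2^\alpha\approx(v_2-v_1)\nu_1\nu_2\Big(\frac1{\ell_1}-\frac1{\ell_2}\Big)+\nu_3\sum_{i=1}^2\frac{\nu_ia_i(v_3-v_i)}{\ell_i}.$$

By (8), the last term is $\approx L_3\nu_3$. Therefore

$$\frac{(v_2-v_1)(a_2-a_1)}{\ell_1\ell_2}+\frac{\omega}{\alpha_3^{T'}(\nu)\beta_3^{T'}(\nu)}\approx0,$$

where $\omega=\omega_3^{T'}(1,2)$ if $D_\pi$ contains both rows of $3$, and $\omega=0$ otherwise.

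Normalize $\ell_1,\ell_2$ and apply (5) with $\xi=(1,-1,0)$. We have $\ell_i(\xi)=0$ and $|\omega|\le|\alpha_3^{T'}(\xi)|+|\beta_3^{T'}(\xi)|$. So the second part of (5) gives $|\omega|^3\lesssim\varepsilon$, and the first part gives $\lambda|a_1-a_2|\lesssim\eta$. Step 3 gives $\lambda a_2\lesssim\eta$. Hence $\lambda a_1\lesssim\eta$, as required. ∎

Every member of a block satisfies the hypotheses of Lemma 8. If $|T|\le6$ and $t$ is another object, applying the lemma on $T\cup\{t\}$ therefore shows that

$$\bar\alpha_{yt}=\infty\ \text{ for all members }y\text{ of an }\alpha\text{-block of }T,\text{ or for none.}\tag{9}$$

The next two lemmas treat a group of objects whose attention is dominated by one object $t$. The first limits the cancellation that the row of $t$ can provide.

**Lemma 9.** *Let $T=T_0\cup\{t\}$ with $|T|\le7$, and let all pairs $\{i,t\}$ with $i\in T_0$ be regular. Put $u=v-v_t$ and $h=\max_{i\in T_0}|u_i|$. Suppose that for each $i\in T_0$ there are nonnegative vectors $c_i^\pm\to0$ on $T_0$ with*

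$$A_i-v_t\approx\frac{c_i^+(u\nu)}{\nu_t+c_i^+(\nu)},\qquad B_i-v_t\approx\frac{c_i^-(u\nu)}{\nu_t+c_i^-(\nu)}.$$

*Suppose also that $r\to0$, that $\varepsilon\lesssim hr^3$, and that $\|uc\|\|c\|^2\lesssim hr^3$ for each of these vectors $c$. Then for every fixed $\nu\in(0,\infty)^{T_0}$,*

$$S(\nu):=\sum_{i\in T_0}\nu_i\big[c_i^+(u\nu)c_i^+(\nu)-c_i^-(u\nu)c_i^-(\nu)\big]=o(hr^2).$$

*Proof.* Since $\|uc\|\le h\|c\|$, we have

$$\|uc\|\|c\|\le h^{1/3}\big(\|uc\|\|c\|^2\big)^{2/3}.\tag{10}$$

So each term of $S$ is $O(hr^2)$.

Fix $\nu$ on $T_0$ and put $\nu_t=1/s$. Let $a=\sum_{T_0}\alpha_{ti}\nu_i$, $b=\sum_{T_0}\beta_{ti}\nu_i$ and $\Omega=\sum_{\{i,j\}\subseteq T_0}\omega_t(i,j)\nu_i\nu_j$. Then $|\Omega|\le2hab$. By regularity, $\nu_tD\approx0$ becomes $G_0+G_1\approx0$, where

$$G_0(s)=\sum_{i,\pm}\frac{\pm\nu_ic_i^\pm(u\nu)}{1+sc_i^\pm(\nu)},\qquad G_1(s)=\frac{\Omega}{(1+sa)(1+sb)}.$$

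The hypotheses give $G_0'(1)=-S+o(hr^2)$ and $G_0''(1)=O(hr^3)$.

Put $m=|G_1(1)|$ and $\rho=\max\{a/(1+a),\,b/(1+b)\}$. Then

$$m\le2h\rho^2,\qquad|G_1'(1)|\asymp m\rho,\qquad|G_1''(1)|\asymp m\rho^2.$$

Comparing second derivatives gives $m\rho^2\lesssim hr^3$. So $(m\rho)^4\le2h(m\rho^2)^3\lesssim h^4r^9$. Comparing first derivatives now gives $|G_0'(1)|\lesssim hr^{9/4}+\varepsilon=o(hr^2)$. ∎

**Lemma 10.** *Let $\{1,2\}$ be $\alpha$-tied, and let $\bar\alpha_{1t}=\infty$. Then $\bar\alpha_{2t}=\infty$. With $h=\max_ig_{it}$ and $r=\max_i1/\alpha_{it}$ over $i=1,2$, we have $hr^3\lesssim\varepsilon$. Moreover, $f_1,f_2=O(\eta)$ locally uniformly on $\{1,2,t\}$.*

*Proof.* The first claim is (9). So both pairs $\{i,t\}$ are regular. Put $u=v-v_t$.

Replacing $\beta_{1t}$ by $\alpha_{1t}$ changes $B_1$ by $O(\varepsilon)$. Indeed, before or after the replacement, substituting $v_1$ for $v_2$ in $B_1$ costs $O(\beta_{12}g_{12})=O(\varepsilon)$. After this substitution, the replacement costs $O(g_{1t}\operatorname{ch}(\alpha_{1t},\beta_{1t}))=O(\varepsilon)$. The same holds for $B_2$.

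So the representations required in Lemma 9 hold with

$$c_1^+=\frac{(1,\alpha_{12})}{\alpha_{1t}},\quad c_1^-=\frac{(1,\beta_{12})}{\alpha_{1t}},\quad c_2^+=\frac{(\alpha_{21},1)}{\alpha_{2t}},\quad c_2^-=\frac{(\beta_{21},1)}{\alpha_{2t}}.$$

Suppose $hr^3\gg\varepsilon$. Put $U_i=\lim u_i/h$ and $k_i=\lim(r\alpha_{it})^{-2}$. Neither $(U_1,U_2)$ nor $(k_1,k_2)$ is zero. Lemma 9 gives the identity

$$(U_1\nu_1+U_2\nu_2)(\nu_1+\nu_2)(k_1\nu_1+k_2\nu_2)=k_1U_1\nu_1^3+k_2U_2\nu_2^3.$$

Its mixed coefficients give $k_1(U_1+U_2)+k_2U_1=0$ and $k_1U_2+k_2(U_1+U_2)=0$. This system has determinant $U_1^2+U_1U_2+U_2^2>0$, a contradiction.

Hence $hr^3\lesssim\varepsilon$. Finally, $f_i=O(hr+\varepsilon)=O(\eta)$. ∎

We can now treat an arbitrary triple.

**Lemma 11.** *Let $T=\{x,y,z\}$ consist of three distinct objects. Then $|\omega_x^T(y,z)|\lesssim\eta$, unless $x$ lies in an $\alpha$-block or a $\beta$-block of $T$.*

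*Proof.* Assume that $x$ lies in no block of $T$. If all pairs are regular, apply Lemma 7.

If $\{x,y\}$ is tied, say $\alpha$-tied, then $\bar\alpha_{xz}=\infty$, since otherwise Lemma 8 puts $x$ in a block. Lemma 10 gives $f_x=O(\eta)$ on $T$, which bounds the coefficients in (4). The same argument applies if $\{x,z\}$ is tied.

It remains to consider the case where only $\{y,z\}$ is tied, say $\alpha$-tied. Since $D\approx0$, it suffices to show that $\nu_yf_y+\nu_zf_z=O(\eta)$. If $\bar\alpha_{yx}=\infty$, this follows from Lemma 10.

Otherwise $\{y,z\}$ is an $\alpha$-block of $T$. By (7), both $A_y$ and $A_z$ equal $(\nu_yv_y+\nu_zv_z)/(\nu_y+\nu_z)+O(\eta)$. So $F_y^\alpha+F_z^\alpha=O(\eta)$. By regularity of $\{x,y\}$ and (7),

$$|B_y-v_y|\lesssim\beta_{yz}g_{yz}+\frac{\beta_{yx}}{1+\beta_{yx}}g_{yx}\lesssim\varepsilon+\alpha_{yx}g_{yx}\lesssim\eta.$$

The same bound holds for $|B_z-v_z|$. ∎

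If $t$ is heavy for $x$, then $x$ lies in no block of a set containing $t$. So Lemma 11, or regularity in the case $z=x$, gives

$$\left|\frac{\alpha_{xz}}{\alpha_{xt}}-\frac{\beta_{xz}}{\beta_{xt}}\right|g_{zt}\lesssim\eta\qquad\text{for every object }z.\tag{11}$$

The last lemma bounds the contribution of a single object to a split row.

**Lemma 12.** *Let $x$ be split.*

*(a) If $\bar\alpha_{xy}=0$, then $\alpha_{xy}g_{xy}\lesssim\eta$.*

*(b) If $0<\bar\alpha_{xy}<\infty$ and $\bar\alpha_{xt}=\infty$, then $g_{xy}/\alpha_{xt}\lesssim\eta$.*

*Proof.* Suppose that one of the two claims fails. In either case $\alpha_{xy}g_{xy}\gg\eta$, so $\{x,y\}$ is not $\beta$-tied. It is not $\alpha$-tied either: this is immediate in (a), and follows from Lemma 10 in (b). So the pair is regular, and $\beta_{xy}/\alpha_{xy}\to1$.

*Step 1: a block containing $x$ and $y$.* Let $x$ be split by $w$. Then $w\ne x,y$. Put $T=\{x,y,w\}$.

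If $\{x,w\}$ is tied, Lemma 8 puts $x$ in a block of $T$. If it is regular, then $g_{xw}\lesssim\varepsilon$ and

$$|\omega_x^T(y,w)|\asymp\alpha_{xy}\operatorname{ch}(\alpha_{xw},\beta_{xw})\,g_{yw}\gg\eta,$$

so Lemma 11 puts $x$ in a block of $T$.

By (7), this block contains $y$. So $\bar\alpha_{xy}=\bar\beta_{xy}=1$, which proves (a). We continue with (b), under the assumption $g_{xy}\gg\eta\,\alpha_{xt}$.

*Step 2: blocks in both models.* Both $x$ and $y$ are split on $T$, and regularity gives $\bar\alpha_{yx}=\bar\beta_{yx}=1$. One of $x,y$ has gap $\gg\varepsilon$ to $w$, so its limit weight on $w$ is finite in both models. Lemma 8 applied to this object shows that $x$ and $y$ lie together in a block of each model. Since $x$ is split by $w$, these blocks are $\{x,y,w\}$ and $\{x,y\}$, in some order. In particular $t\notin T$.

By (9), $\bar\alpha_{yt}=\infty$. One of $x,y$ has gap $\gg\varepsilon$ to $t$, so its limit $\beta$-weight on $t$ is infinite. By (9) again, $t$ is heavy for both.

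Apply (11) with a choice of $z\in\{x,y\}$ for which $g_{zt}\ge g_{xy}/2$. It gives $\beta_{xt}/\alpha_{xt}\to1$. Our assumptions are thus symmetric in the two models, and we may take $\{x,y,w\}$ to be the $\alpha$-block. Then $\bar\alpha_{wt}=\infty$, and all three pairs containing $t$ are regular.

*Step 3: the values.* Put $r=1/\alpha_{xt}$ and $u=v-v_t$. Taking $z=w$ in (11) gives $r|u_w|\lesssim\eta$.

We also have $rg_{xw}\lesssim\eta$. This follows from Lemma 10 if $\{x,w\}$ is tied, and from $g_{xw}\lesssim\varepsilon$ if it is regular. Since $rg_{xy}\gg\eta$, we obtain

$$\kappa:=\max\{|u_x|,|u_w|\}\ll h:=|u_y|,\qquad hr^3\ge(hr)^3\gg\varepsilon.$$

*Step 4: the rows of $y$ and $w$.* We claim that each of these four rows has a representation as in Lemma 9, with $T_0=\{x,y,w\}$, for which

$$\|uc\|\|c\|^2\lesssim\varepsilon.\tag{12}$$

The pair $\{y,w\}$ has gap $\asymp h\gg\varepsilon$ and different limit weights, so it is $\alpha$-tied. Lemma 10 gives $h(\alpha_{yt}^{-3}+\alpha_{wt}^{-3})\lesssim\varepsilon$. Regularity gives $1/\beta_{yt}=1/\alpha_{yt}+O(\varepsilon/h)$. So (12) holds for $\alpha_y$, $\beta_y$ and $\alpha_w$, where $c$ is the row on $T_0$ divided by its weight on $t$.

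For $\beta_w$, first set $\beta_{wy}=0$. This changes $B_w$ by $O(h\beta_{wy})=O(\varepsilon)$. There are three cases.

- If $\kappa\lesssim\varepsilon$, take $c=0$.
- If $\{x,w\}$ is tied, replace $\beta_{wt}$ by $\alpha_{wt}$ as in the proof of Lemma 10. Then $\|c\|\lesssim1/\alpha_{wt}$, and (12) holds.
- Otherwise $g_{xw}\lesssim\varepsilon\ll\kappa$, and all pairs in $\{x,w,t\}$ are regular. Take $c=(\beta_{wx},0,1)/\beta_{wt}$. Since $u_x/u_w\to1$, Lemma 7 on this triple gives, at $\nu=(1,1,1)$,

  $$\frac{\kappa\|c\|}{1+\|c\|}\asymp|B_w-v_t|\le|A_w-v_t|+|f_w|\lesssim\frac{\kappa}{\alpha_{wt}}+\varepsilon^{1/3}\kappa^{2/3}.$$

  So $c\to0$ and $\kappa\|c\|^3\lesssim\varepsilon$, which implies (12).

*Step 5: contradiction.* The two rows of $x$ have $c_x^+=r((1,1,1)+o(1))$ and $c_x^-=r((1,1,0)+o(1))$. So Lemma 9 applies. By (10) and (12), the other four rows contribute $o(hr^2)$ to $S$. Therefore

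$$S(\nu)=r^2u_y\,\nu_x\nu_y\nu_w+o(hr^2).$$

Since $|u_y|=h$, this contradicts Lemma 9. ∎

#### A.2.3 Proof

*Proof of Theorem 2(a).* Choose sequences $\theta,\theta'$ with

$$\eta\ll\theta\ll\theta'\ll|D(\mathbf 1)|/N^2.$$

We will reach a contradiction by showing that $|D(\mathbf 1)|\lesssim N^2\theta'$. Unless stated otherwise, $A_x$, $B_x$ and $f_x$ are now evaluated at $\nu=\mathbf 1$. Put

$$P_{xy}=\frac{\alpha_{xy}}{\alpha_x(\mathbf 1)},\qquad P'_{xy}=\frac{\beta_{xy}}{\beta_x(\mathbf 1)},\qquad R_x=\alpha_x(\mathbf 1)\beta_x(\mathbf 1)\ge1.$$

*Step 1: global blocks.* In each instance, call $x$ an *$\alpha$-seed* if it satisfies three conditions:

1. $\max_z\alpha_{xz}\le2$.
2. Some $y$ has $\alpha_{xy}\ge1/2$ and $g_{xy}\ge\theta$.
3. Some $w$ has $|\alpha_{xw}-\beta_{xw}|\ge1/2$.

For a seed $x$, put $K_x=\{z:\alpha_{xz}\ge1/2\}$. Let $X_\alpha$ be the union of these sets, and define $X_\beta$ in the same way.

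Take a seed $x$ with $y,w$ as above, objects $y_1,y_2\in K_x$, and any object $z$. Lemma 8 on $\{x,y,w,y_1,y_2,z\}$ shows that $y_1$ is split and that, uniformly in these choices,

$$\alpha_{y_1z}-1_{K_x}(z)\to0,\qquad|\alpha_{y_1z}-1_{K_x}(z)|\,g_{zy_2}\lesssim\eta.$$

The first estimate shows that any two of the sets $K_x$ are equal or disjoint. It also shows that no object is heavy for a member of $X_\alpha$.

Let $K$ be one of these sets, and let $v_K$ be its mean value. For $y\in K$, the second estimate gives

$$A_y-v_K=\frac{\sum_z(\alpha_{yz}-1_K(z))(v_z-v_K)}{\alpha_y(\mathbf 1)}=O(N\eta).$$

Summing over all the sets $K$, we obtain

$$\sum_{y\in X_\alpha}(A_y-v_y)=O(N^2\eta).\tag{13}$$

*Step 2: the other split rows.* We claim that if $x$ is split and is not an $\alpha$-seed, then

$$P_{xy}g_{xy}\lesssim\theta\qquad\text{for every }y\text{ that is not heavy for }x.\tag{14}$$

We may assume $g_{xy}\ge\theta$. Then $\bar\alpha_{xy}<\infty$, since $y$ is not heavy. If $\bar\alpha_{xy}=0$, apply Lemma 12(a). Otherwise let $t$ maximize $\alpha_{xt}$. If $\bar\alpha_{xt}=\infty$, apply Lemma 12(b).

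In the remaining case, let $x$ be split by $w$. Lemma 8 on $\{x,y,w,t\}$ gives $\bar\alpha_{xy}=\bar\alpha_{xt}=1$ and $\bar\alpha_{xw}\in\{0,1\}$. So $x$ satisfies the first two conditions for a seed, and it must fail the third.

It follows that $\beta_x$ has bounded entries and that $\bar\beta_{xy}\ge1/2$. Lemma 8 for $\beta$ then gives $\bar\beta_{xw}\in\{0,1\}$. Hence $|\bar\alpha_{xw}-\bar\beta_{xw}|=1$, and the third condition holds after all. This contradiction proves (14).

Put $X=X_\alpha\cup X_\beta$. For $x\in X\setminus X_\alpha$, the bound (14) applies to every $y$, so $|A_x-v_x|\lesssim N\theta$. With (13), this gives $\sum_{x\in X}(A_x-v_x)=O(N^2\theta)$. The same holds for $B_x$. Therefore

$$\sum_{x\in X}f_x=O(N^2\theta).\tag{15}$$

*Step 3: rows outside $X$.* For a pair $\{y,z\}$, let $\mathcal B(y,z)$ be the set of $x\notin X$ such that

$$\frac{|\omega_x(y,z)|}{R_x}>\theta'\,(P_{xy}+P_{xz}+P'_{xy}+P'_{xz}).\tag{16}$$

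For each $x$, the right-hand side sums to at most $2N\theta'$ over all pairs. So (4) gives

$$\sum_{x\notin X}|f_x|\le2N^2\theta'+\sum_{\{y,z\}}\ \sum_{x\in\mathcal B(y,z)}\frac{|\omega_x(y,z)|}{R_x}.\tag{17}$$

Take objects with $x\in\mathcal B(y,z)$. If $x$ were split and neither $y$ nor $z$ were heavy for $x$, then (14) for both models, together with

$$|\omega_x(y,z)|/R_x\le(P_{xy}P'_{xz}+P_{xz}P'_{xy})(g_{xy}+g_{xz}),$$

would contradict (16).

So either $x$ is not split, or one of $y,z$ is heavy for $x$. In both cases $|\omega_x^T(y,z)|\lesssim\eta$ for $T=\{x,y,z\}$. This follows from Lemma 11, or from regularity if $x\in\{y,z\}$.

If $\alpha_{xy}+\alpha_{xz}\not\to0$, then $\alpha_x(1_T)\lesssim\alpha_{xy}+\alpha_{xz}$. This gives $|\omega_x(y,z)|/R_x\lesssim\eta(P_{xy}+P_{xz})$, again contradicting (16). The same argument applies to $\beta$. We conclude that

$$\sigma:=\alpha_{xy}+\alpha_{xz}+\beta_{xy}+\beta_{xz}\to0,\qquad x\text{ is not split},\qquad|\omega_x(y,z)|\lesssim\eta.\tag{18}$$

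Now put $u=v-v_x$ and $d=\alpha_x-\beta_x$. Define

$$m_1=\max\{\alpha_{xy}|u_y|,\ \alpha_{xz}|u_z|\},\qquad m_2=\max\{|d_y|,|d_z|\}.$$

Both are at most $\sigma$. Regularity gives $d_yu_y,\ d_zu_z=O(\varepsilon)$. So

$$|\omega_x(y,z)|=|(\alpha_{xz}d_y-\alpha_{xy}d_z)(u_y-u_z)|\lesssim\sigma\varepsilon+m_1m_2\le\sigma\big(\varepsilon+\min\{m_1,m_2\}\big).$$

On the other hand, (16) gives $|\omega_x(y,z)|>\theta'\sigma$. Hence

$$\min\{m_1,m_2\}\gg\eta.\tag{19}$$

*Step 4: members of $\mathcal B(y,z)$ attend to one another.* We claim that there is a constant $c>0$ such that any five members of any $\mathcal B(y,z)$ include two, $x\ne x'$, with $\min\{\alpha_{xx'},\beta_{xx'}\}\ge c$.

Otherwise, choosing the worst case in each instance gives objects $y,z$ and $x_1,\dots,x_5\in\mathcal B(y,z)$ for which all these minima tend to zero. No $x_i$ is split, so all weights between distinct $x_i$ tend to zero in both models.

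Put $T=\{x_1,\dots,x_5,y,z\}$. By (18), both normalized rows of each $x_i$ tend to the coordinate vector $e_{x_i}$. The objects $y$ and $z$ have only four rows between them. So for some $x=x_i$, no row of another object tends to $e_x$.

Write $\alpha_x=e_x+a$ on $T$, and let $u,d$ be as in Step 3. The numerator of $D$ over the fourteen normalized rows has coefficients $O(\varepsilon)$. Substitute $\nu_x=-a(\nu)$ into it. This makes $\alpha_x(\nu)=0$ and $\beta_x(\nu)=-d(\nu)$, so only the term coming from $F^\alpha_x$ survives. Up to a factor tending to one, it equals

$$a(\nu)\,a(u\nu)\,d(\nu)\prod_{j=1}^{12}\ell_j(\nu),$$

where the $\ell_j$ are the other rows after the substitution. Each $\ell_j$ has a nonzero limit, because none of these rows tends to $e_x$.

The norm of a product of a fixed number of linear forms in a fixed number of variables is comparable to the product of their norms. Thus

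$$m_1^2m_2\lesssim\|a\|\,\|ua\|\,\|d\|\lesssim\varepsilon,$$

with norms taken on $T$. This contradicts (19), and the claim follows.

*Step 5: counting.* Fix an instance and a pair $\{y,z\}$. For $k\ge1$, consider the $m$ members of $\mathcal B(y,z)$ with $R_x\le k^2$. Draw an arc from $x$ to $x'\ne x$ when $\min\{\alpha_{xx'},\beta_{xx'}\}\ge c$.

A vertex of outdegree $\Delta$ has $R_x\ge(c\Delta)^2$, so $\Delta\le k/c$. The underlying graph therefore has average degree at most $2k/c$. By Step 4, it has no independent set of size five.

By Turán's theorem, a graph with $m$ vertices and average degree at most $\Delta'$ has an independent set of size at least $m/(\Delta'+1)$. Hence $m\le4(2k/c+1)$. Summing over dyadic values of $k$ gives

$$\sum_{x\in\mathcal B(y,z)}\frac1{R_x}\le\sum_{j\ge1}\frac{4(2^{j+1}/c+1)}{4^{j-1}}=O(1).$$

By (18), the double sum in (17) is therefore $O(N^2\eta)$. Together with (15), this gives $|D(\mathbf 1)|\lesssim N^2\theta'$, which contradicts the choice of $\theta'$.

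So $|D(\mathbf 1)|\le C'N^2\varepsilon^{1/3}$ for an absolute constant $C'$. Dividing by $N$, and restoring $\hat v$ and the scale $H$, gives

$$E_N\le\varepsilon+C'NH^{2/3}\varepsilon^{1/3}\le(C'+1)NH^{2/3}\varepsilon^{1/3}.\qquad∎$$

### A.3 Restoring the Assumption on the Attention Weights

*Proof of Theorem 2(b).* We use the notation of Section A.2.1 for a single instance. It suffices to show that, for every $x$, the attention distributions $P_x$ and $P'_x$ are within total variation distance $10\delta N/M$.

Let $t$ maximize $\alpha_{xt}$ and put $Z=\{x,t\}$, which has one or two elements. Define $a_y=\alpha_{xy}/\alpha_x(1_Z)\le1$ and $b_y=\beta_{xy}/\beta_x(1_Z)$. The hypothesis on the input $Z$ gives $\sum_{y\in Z}|a_y-b_y|\le2\delta$.

For $y\notin Z$, consider the input made of $Z$ and $m=\min\{M-2,\lfloor1/a_y\rfloor\}\ge1$ copies of $y$. Comparing the total attention that $x$ gives to $Z$ in the two models yields

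$$\left|\frac1{1+ma_y}-\frac1{1+mb_y}\right|\le2\delta.$$

Since $ma_y\le1$ and $1/m\le1/(M-2)+2a_y$, it follows that

$$|a_y-b_y|\le2\delta\Big(\frac1m+a_y+b_y+ma_yb_y\Big)\le2\delta\Big(\frac1{M-2}+3a_y+2b_y\Big).$$

Put $W=\max\{\|a\|_1,\|b\|_1\}\ge1$. Summing over $y$ and using $M-2\ge M/3$ gives

$$\|a-b\|_1\le2\delta\Big(1+\frac{N}{M-2}+5(W-1)\Big)\le10\,\delta\,\frac NM\,W.$$

If $W=\|a\|_1$, the total variation distance is

$$\sum_y\Big(\frac{a_y}{\|a\|_1}-\frac{b_y}{\|b\|_1}\Big)_+\le\frac{\|a-b\|_1}{W}\le10\,\delta\,\frac NM.$$

The case $W=\|b\|_1$ is symmetric. ∎

### A.4 Exact Generalization

*Proof of Theorem 4.* Section A.1.1 gives the counterexample for four objects. Suppose now that $E_n=0$ for $n\le5$. Then $\hat v=v^*$. Fix a test input and use the notation of Section A.2.1. If all its values are equal, then $D=0$. Otherwise we show that $\alpha=\beta$.

First let $v_x\ne v_y$. Evaluating (6) at $(1,1)$ gives $p-p'=q-q'$. So the cubic form $(p-p')(s\,m_qm_{q'}-t\,\ell_p\ell_{p'})$ vanishes at $(1,1)$, $(2,1)$, $(1,2)$ and $(3,1)$, and hence identically. Its coefficient at $t^3$ is $-(p-p')pp'$, and $pp'>0$. Thus $\alpha_{xy}=\beta_{xy}$ and $\alpha_{yx}=\beta_{yx}$.

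Next let $x\ne y$ with $v_x=v_y$, and choose $z$ with a different value. On $\{x,y,z\}$, the previous case and (4) give

$$D=\nu_x\nu_y\nu_z\left[\frac{\omega_x(y,z)}{\alpha_x(\nu)\beta_x(\nu)}+\frac{\omega_y(x,z)}{\alpha_y(\nu)\beta_y(\nu)}\right].$$

The quadratic form $\omega_x(y,z)\,\alpha_y(\nu)\beta_y(\nu)+\omega_y(x,z)\,\alpha_x(\nu)\beta_x(\nu)$ therefore vanishes at the six positive integer points with coordinate sum five. These points determine a quadratic form in three variables, so it vanishes identically.

Suppose $\alpha_{xy}\ne\beta_{xy}$. Then $\omega_x(y,z)\ne0$, so $\omega_y(x,z)\ne0$ as well, and $\alpha_{yx}\ne\beta_{yx}$. The two products of linear forms are proportional. By unique factorization, the pairs $\{\alpha_x,\beta_x\}$ and $\{\alpha_y,\beta_y\}$ span the same plane in $\mathbb R^{\{x,y,z\}}$.

This plane contains $\alpha_x-\beta_x$, a nonzero multiple of $e_y$. It contains $\alpha_y-\beta_y$, a nonzero multiple of $e_x$. It also contains $\alpha_x$, whose $z$-coordinate is positive. These three vectors are linearly independent, a contradiction. Hence $\alpha=\beta$, and the two Q-functions agree on the test input. ∎
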